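# A Simpler Strong Converse for Learning Markov Graphs Up To Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Das, Netrapalli, Sanghavi and Vishwanath proved a strong converse for learning Ising and Gaussian models on $p$ variables, with degree at most $d$, to within edit distance $s$. We give an elementary proof for the same ensembles and the same constants. Their entropy, variance and tail estimates are replaced by a single pointwise bound on the densities. Their use of Friedman's second eigenvalue theorem is replaced by an induction on Schur complements. The proof also shows that the probability of success is exponentially small, and that it stays so for almost twice as many samples.

## 1 Introduction

A Markov network records the conditional independences among $p$ random variables in a graph. Graphical model selection asks for this graph, given independent samples. A strong converse for the problem says that, below some sample size, every algorithm fails with probability tending to one.

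Das et al. [1] showed that such a converse holds even when the algorithm may get a constant fraction of the edges wrong. Their proof has three layers:

1. a general converse, obtained from Chebyshev's inequality;
2. entropy and log-likelihood variance estimates for each family of models;
3. a count of the models, which in the Gaussian case rests on Friedman's proof of Alon's conjecture [2].

In this paper, the first two layers shrink to a few lines. All densities in each ensemble lie below one function with a small integral, so there are no fluctuations to control. For the third layer, a factor of $2^{-p}$ is negligible in a count of order $p^{\Theta(pd)}$. It is therefore enough to know that a random union of matchings is a good expander with *exponentially small* probability, and this can be proved directly.

### 1.1 Related Work

Weak converses based on Fano's inequality are known for exact recovery [3], [4] and for approximate recovery [5], [6]. They do not show that the error probability tends to one by the route taken here, which goes back to Bresler, Mossel and Sly [7]. Those authors obtained a strong converse for exact recovery over finite alphabets by counting the possible inputs of the algorithm. Our Ising proof is their argument combined with a bound on edit-distance balls.

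Theorem 1 below is also known in substance. It is the maximal leakage bound on the probability of successful estimation [8], [9]; see [10] for related converses. We apply it to the ensembles of [1], and we follow [1] in counting graphs through tuples of matchings.

Friedman's theorem has shorter proofs by non-backtracking trace estimates [11] and, for random permutations, by the polynomial method [12]. Interlacing families give a one-sided eigenvalue bound for some union of matchings [13]. We use none of these.

The determinant weight in our spectral argument, and its update by Schur complements, come from work on edge signings by Jadbabaie, Saberi and Sra [14] and Beiruty [15]. In particular, Lemma 5 extends inequalities of [15] to a nonzero diagonal entry. The induction on ratios is in the style of Heilmann and Lieb [16]. What we add is the passage from independent signs to random perfect matchings.

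### 1.2 Summary of Results

The main result of [1] consists of its Theorems 2 and 3, which we prove under the same numbers. Table 1 compares the arguments. No result cited above is assumed in our proofs.

**Table 1: Comparison with the existing proof**

| | Proof in [1] | This paper |
|---|---|---|
| Information in one sample | entropy estimates | pointwise bound |
| Likelihood-ratio fluctuations | variance bound for each family | not needed |
| Spectral input | Friedman's theorem (fixed $d$) | Lemma 4 (any $d=o(\sqrt p)$) |
| Probability of success | $o(1)$ | $p^{-\Omega(pd)}$ |

Section 2 fixes notation. Sections 3, 4 and 5 treat arbitrary, Ising and Gaussian ensembles. Section 6 contains remarks, and the proofs are in the appendix.

## 2 Preliminaries

Graphs have node set $[p]=\{1,\dots,p\}$, and $\mathcal G_{p,d}$ is the set of graphs with maximum degree at most $d$. The edit distance $\Delta(G,H)$ counts the pairs that are edges of exactly one of $G$ and $H$. The parameters $d$ and $s$ are positive integers that may depend on $p$. Logarithms are to base 2.

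**Ising Model:** The distribution on $\{-1,1\}^p$ is proportional to $\exp\big(\sum_{ij\in E(G)}\theta_{ij}x_ix_j\big)$.

**Gaussian Graphical Model:** The density on $\mathbb R^p$ is $(2\pi)^{-p/2}(\det\Theta)^{1/2}e^{-x^T\Theta x/2}$, with $\Theta$ positive definite. The graph is the off-diagonal support of $\Theta$.

### 2.1 Learning Algorithm and Error Criterion

An ensemble is a list of $M$ models, with graphs $G_1,\dots,G_M$ and densities (or mass functions) $f_1,\dots,f_M$. An index $i$ is drawn uniformly, and an algorithm $\phi$ receives $n$ independent samples $X^n$ from $f_i$. It succeeds if its output graph satisfies $\Delta(G_i,\phi(X^n))<s$. We write $P_c$ for the probability of success and $P_e=1-P_c$. Throughout,
$$B=s\left(\frac{ep^2}{2s}\right)^s .$$

## 3 Lower Bounds for Arbitrary Ensembles

**Theorem 1.** *Suppose that*

*(i) every graph $H$ satisfies $\Delta(G_i,H)<s$ for at most $2^{-R}M$ indices $i$, and*

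*(ii) there is a function $f$ with $\int f\le 2^C$ such that $f_i\le f$ for all $i$.*

*Then every algorithm has $P_c\le 2^{nC-R}$.*

For a finite alphabet the integral is a sum. The next two sections find $R$ and $C$.

## 4 Lower Bounds for Ising Models

The Ising ensemble has one model for each graph in $\mathcal G_{p,d}$. In [1], all edge weights equal some $\theta\in(0,1/\sqrt d)$. Here they may be arbitrary. Put
$$R_I=\frac{pd}{4}\log\frac{p}{8d}-\log B .$$

**Theorem 2.** *Let $d=o(p^\alpha)$ with $0\le\alpha<1$, and let $s<(1-\alpha)pd/16$. For large $p$, every algorithm has $P_c\le2^{np-R_I}$, and $R_I=\Omega(pd\log p)$. In particular, $P_e\to1$ whenever*
$$n<\frac{R_I}{2p}=\frac12\left[\Big(\frac d4-\frac{2s}{p}\Big)\log p-\frac d4\log 8d+\frac sp\log\frac{2s}{e}-\frac{\log s}{p}\right].$$

**Proof strategy for Theorem 2:** We take $f=1$ in Theorem 1. The value of $R$ comes from two counts.

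**Lemma 1.** *If $s\le p^2/2$, then at most $B$ graphs lie at distance less than $s$ from a given graph. Moreover, $B\le2p^{2s}$.*

**Lemma 2.** *Let $\ell=\lfloor p/2\rfloor$. There are at least $(p/4)^{\ell d}$ ordered $d$-tuples of $\ell$-edge matchings on $[p]$. Each multigraph is the union of at most $d^{\ell d}$ such tuples. Each simple graph underlies at most $2^{\ell d}$ of these multigraphs.*

## 5 Lower Bounds for Gaussian Markov Graphs

We recall the Gaussian ensemble of [1]. Let $p$ be even, and let $A$ be the adjacency matrix, with multiplicities, of a union of $d$ perfect matchings. Then $A\mathbf 1=d\mathbf 1$, and $\rho(A)$ denotes the norm of $A$ on $\mathbf 1^\perp$. Take $0<\lambda<1/(4\sqrt d)$ and $\delta>0$, and set
$$\mu=\frac{\delta}{\lambda^{-1}-4\sqrt d},\qquad \kappa=4\sqrt d\,\mu+\delta .$$
The ensemble has one model, $\Theta=\kappa I+\mu A$, for each such $A$ with $\rho(A)<3\sqrt d$. Put
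$$R_G=\frac{pd}{2}\log\frac{p}{4d^2}-\log B-1,\qquad C_G=\frac p2\log\frac\kappa\delta .$$

**Theorem 3.** *Let $d=o(p^\alpha)$ with $0\le\alpha<\frac12$, and let $s<(1-2\alpha)pd/8$. For large $p$, every algorithm has $P_c\le2^{nC_G-R_G+2p}$, and $R_G=\Omega(pd\log p)$. In particular, $P_e\to1$ whenever*
$$n<\frac{R_G}{2C_G}=\frac{\big(d-\frac{4s}{p}\big)\log p-2d\log 2d+\frac{2s}{p}\log\frac{2s}{e}-\frac{2\log s}{p}-\frac2p}{2\log\Big(1+\frac{4\sqrt d}{\lambda^{-1}-4\sqrt d}\Big)} .$$

**Proof strategy for Theorem 3:** Lemma 3 supplies $f$. Lemma 4 shows that the condition on $\rho(A)$ costs at most $p+1$ bits in the count of Lemma 2.

**Lemma 3.** *Every density in the ensemble is at most $f(x)=(\kappa/2\pi)^{p/2}e^{-\delta|x|^2/2}$, and $\int f=2^{C_G}$.*

**Lemma 4.** *Let $d=o(\sqrt p)$. For large even $p$, a union of $d$ independent uniform perfect matchings has $\rho(A)<3\sqrt d$ with probability at least $2^{-p-1}$.*

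## 6 Conclusion & Discussion

**Remarks about Theorems 2 & 3:** For any fixed $\varepsilon>0$, the factor $\frac12$ in both thresholds can be raised to $1-\varepsilon$, and the stated bounds still give $P_c\le p^{-\Omega(pd)}$.

For fixed $d$, Lemma 4 is far weaker than Friedman's theorem. A reader who grants the spectral input of [1] therefore needs only Appendix A.1. Appendix A.2 removes that dependence. It also covers growing degrees, which Theorem 3 allows but the theorem in [2] does not.

**Remark about the general converse of [1]:** We do not need [1, Theorem 1], but it follows from the same computation after one correction. Let $\bar f=\frac1M\sum_i f_i$. Suppose that $\log(f_i/\bar f)$ has mean at most $C$ and variance at most $V$ under each $f_i$, and that $nC<R$. Split the success event according to whether $f_i^{\otimes n}\le 2^{(R+nC)/2}\bar f^{\otimes n}$. The proof of our Theorem 1 bounds one part and Chebyshev's inequality bounds the other, giving
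$$P_c\le 2^{-(R-nC)/2}+\frac{4nV}{(R-nC)^2}.$$

This is the inequality of [1], except that there $C$ bounds the entropy differences $H(\bar f)-H(f_i)$ instead of the means. That version fails in general. Attach $2^p$ point masses on $\{-1,1\}^p$ to distinct graphs, with half of them at one point and the rest at distinct other points. With $s=n=1$ we have $R=p$, $C=(p+1)/2$ and $V=0$, yet $P_c\ge\frac12$ is attainable. Theorems 2 and 3 are unaffected, as our proofs show.

## References

[1] A. Das, P. Netrapalli, S. Sanghavi and S. Vishwanath, "Learning Markov graphs up to edit distance," in *IEEE ISIT*, 2012.

[2] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," arXiv:cs/0405020.

[3] N. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," arXiv:0905.2639.

[4] W. Wang, M. J. Wainwright and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," in *IEEE ISIT*, 2010.

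[5] A. Anandkumar, V. Y. F. Tan and A. S. Willsky, "High-dimensional Gaussian graphical model selection: Walk summability and local separation criterion," arXiv:1107.1270.

[6] J. Scarlett and V. Cevher, "On the difficulty of selecting Ising models with approximate recovery," arXiv:1602.03647.

[7] G. Bresler, E. Mossel and A. Sly, "Reconstruction of Markov random fields from samples: Some observations and algorithms," arXiv:0712.1402.

[8] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[9] A. R. Esposito, A. Vandenbroucque and M. Gastpar, "Lower bounds on the Bayesian risk via information measures," arXiv:2303.12497.

[10] R. Venkataramanan and O. Johnson, "A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation," arXiv:1706.04410.

[11] C. Bordenave, "A new proof of Friedman's second eigenvalue theorem and its extension to random lifts," arXiv:1502.04482.

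[12] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, "A new approach to strong convergence," arXiv:2405.16026.

[13] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," in *IEEE FOCS*, 2015.

[14] A. Jadbabaie, A. Saberi and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855.

[15] J. Beiruty, "Counterexamples to the Bilu–Linial signing conjecture in every degree $d\ge3$ and an improved upper bound," arXiv:2611.37383.

[16] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

## A Proofs

### A.1 The Strong Converse

*Proof (Theorem 1).* For each input $x$, at most $2^{-R}M$ indices make the output correct. Hence
$$P_c=\int\frac1M\sum_{i:\,\Delta(G_i,\phi(x))<s}f_i^{\otimes n}(x)\,dx\le2^{-R}\int f^{\otimes n}\le2^{nC-R}.\qquad\square$$

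*Proof (Lemma 1).* With $x=2s/p^2\le1$, the number of graphs is
$$\sum_{i<s}\binom{p(p-1)/2}{i}\le x^{-s}(1+x)^{p^2/2}\le(e/x)^s\le B .$$
The second claim follows from $s(e/2s)^s\le e/2$. □

*Proof (Lemma 2).* There are $p!/(2^\ell\ell!)\ge(p/4)^\ell$ matchings with $\ell$ edges. A tuple is recovered from its union by assigning each of the $\ell d$ edges to one of $d$ matchings. A union is recovered from its simple graph by listing the multiplicities, which form a composition of $\ell d$. □

*Proof (Theorem 2).* For large $p$ we have $8d\le p^\alpha$. Lemma 2 gives $M\ge(p/8d)^{\ell d}\ge(p/8d)^{pd/4}$. By Lemma 1, Theorem 1 applies with $R=R_I$, $f=1$ and $C=p$. Finally,
$$R_I\ge\Big(\frac{(1-\alpha)pd}{4}-2s\Big)\log p-1\ge\frac{1-\alpha}{8}\,pd\log p-1.\qquad\square$$

*Proof (Lemma 3).* Since $A\succeq-3\sqrt d\,I$, we have $\Theta\succeq\delta I$. Since $\operatorname{tr}A=0$, the AM–GM inequality gives $\det\Theta\le\kappa^p$. These two facts bound the density by $f$, and $\int f=(\kappa/\delta)^{p/2}$. □

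*Proof (Theorem 3).* Lemmas 2 and 4 give $M\ge2^{-p-1}(p/4d)^{pd/2}$. By Lemmas 1 and 2, any output is correct for at most $2^{pd/2}B$ models. So Theorem 1 applies with $C=C_G$ and
$$R=\frac{pd}{2}\log\frac{p}{8d}-\log B-p-1\ge R_G-2p .$$
(The same $R$ works if only one model is kept for each underlying graph.) For large $p$ we have $4d^2\le p^{2\alpha}$, and so
$$R_G\ge\Big(\frac{(1-2\alpha)pd}{2}-2s\Big)\log p-2\ge\frac{1-2\alpha}{4}\,pd\log p-2.\qquad\square$$

### A.2 The Spectral Lemma

If $d\le8$, then $\rho(A)\le d<3\sqrt d$ always. So assume $d\ge9$, and put $t=3\sqrt d-1$.

The plan is to start with all nodes merged into one and to release them one at a time. Each release at most halves the expectation of a weight that vanishes unless the norm is below $t$. We stop with a bounded number of spare nodes still merged and delete them, which adds at most 1 to the norm.

Let $r\ge2$ be an absolute integer constant, chosen in Lemma 6, and let $N=p+2r$. Let $P_1,\dots,P_d$ be independent uniform perfect matchings of $[N]$, viewed both as involutions and as matrices. Put $A=\sum_kP_k$, and say that the edges of $P_k$ have color $k$.

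For a nonempty $U\subseteq[N]$, let $\Pi_U$ be the orthogonal projection onto
$$V_U=\{x\in\mathbb R^N:\ x\perp\mathbf 1,\ x\text{ is constant on }U\},$$
and let $T_U$ be the operator $\Pi_UA/t$ on $V_U$. If $\|T_U\|<1$, define
$$W_U=\det(I-T_U^2),\qquad Q_U(x)=x^T\big[(I-T_U)^{-1}+(I+T_U)^{-1}-2I\big]x .$$
Otherwise set both to zero. Then $0\le W_U\le1$ and $W_{[N]}=1$, and $Q_U$ is a nonnegative quadratic form on $V_U$.

Let $v\in U$ and $m=|U|\ge2$. Put $z=\mathbf 1_U/m$, $g=e_v-z$ and $h=g/|g|$, noting that $|g|^2=1-1/m$. Releasing $v$ adds one orthogonal direction: $V_{U-v}=V_U\oplus\mathbb Rh$. Accordingly,
$$T_{U-v}=\begin{pmatrix}T_U&b\\ b^T&a\end{pmatrix},\qquad b=\frac{\Pi_UAh}{t},\qquad a=\frac{h^TAh}{t}.$$
Define the loss $L=2|b|^2+Q_U(b)+2|a|$.

**Lemma 5.** *We have $(1-L)W_U\le W_{U-v}\le W_U$ and $W_{U-v}Q_{U-v}(h)\le LW_U$.*

*Proof.* If $W_U=0$, then $W_{U-v}=0$. Otherwise the Schur complements of $I\mp T_U$ in $I\mp T_{U-v}$ are $1-\xi$ and $1-\eta$, where
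$$\xi=b^T(I-T_U)^{-1}b+a,\qquad\eta=b^T(I+T_U)^{-1}b-a .$$
Thus $W_{U-v}=W_U(1-\xi)_+(1-\eta)_+$. Since $\xi+\eta\ge0$ and $|\xi|+|\eta|\le L$, the first claim follows.

For the second, we may assume $\xi,\eta<1$. Then $Q_{U-v}(h)=\frac1{1-\xi}+\frac1{1-\eta}-2$, so
$$W_{U-v}Q_{U-v}(h)=W_U(\xi+\eta-2\xi\eta)\le W_U(|\xi|+|\eta|).$$
The last inequality is clear when $\xi\eta\ge0$. If, say, $\xi<0<\eta<1$, it follows from $-2\xi\eta\le2|\xi|$. □

For a set $F$ of colored edges, let $\chi_F$ be the indicator that all of them are present.

**Lemma 6.** *For a suitable $r$ and all large $p$, the following holds. If $F$ consists of at most $|U|-r$ colored edges inside $U$, and at most one of them meets $v\in U$, then*
$$\mathbb E[\chi_FW_{U-v}Q_{U-v}(h)]\le\tfrac12\,\mathbb E[\chi_FW_U]\le\mathbb E[\chi_FW_{U-v}].\tag{1}$$

*Proof.* If $\mathbb E[\chi_FW_U]=0$, all three terms vanish. Otherwise write $\langle Y\rangle=\mathbb E[\chi_FW_UY]/\mathbb E[\chi_FW_U]$. By Lemma 5, it suffices to show $\langle L\rangle\le\frac12$. We use downward induction on $m=|U|$. All implied constants are absolute.

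*The induction hypothesis.* Let $U_k$ be the set of nodes of $U$ that meet no edge of $F$ of color $k$, and let $m_k=|U_k|$. Put $y_j=\Pi_U(e_j-z)$. For $j\in U$ this is zero. For $j\notin U$ it equals $e_j-z$, has squared length $1+1/m$, and is the direction added by releasing $j$ from $U+j$.

Fix $u\in U_k$. For each $j\notin U$, apply (1) to the set $U+j$, the node $j$, and $F$ together with the edge $uj$ of color $k$. Comparing the outer terms and summing over $j$ gives
$$\langle Q_U(y_{P_ku})\rangle\le1+1/m.\tag{2}$$
When $m=N$, every $y_j$ is zero and (2) is trivial. This starts the induction.

*Resampling.* Conjugate each $P_k$ by an independent uniform permutation of $U_k$. This preserves the law of the matchings. It also fixes $\chi_F$ and $T_U$, the latter because these permutations fix $V_U$ pointwise. So we may first average $L$ over the permutations. Write $\mathbb E'$ for this average, at fixed matchings with $\chi_FW_U>0$.

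Let $J=\{k:v\in U_k\}$, which omits at most one color. After resampling, the vector $w=t|g|\,b=\Pi_UAg$ equals
$$w=\sum_{k\in J}y_{P_kv_k}-\frac1m\sum_{k=1}^d\sum_{u\in U_k}y_{P_ku},$$
where the $v_k$ are independent and uniform in $U_k$.

Let $q$ be a nonnegative quadratic form. Write $\bar y_k$ and $q_k$ for the averages of $y_{P_ku}$ and $q(y_{P_ku})$ over $u\in U_k$, taken to be zero if $U_k$ is empty. Then $q(\bar y_k)\le q_k$. Splitting $w$ into its mean and its fluctuation gives
$$\mathbb E'q(w)=\sum_{k\in J}\big(q_k-q(\bar y_k)\big)+q\Big(\sum_kc_k\bar y_k\Big),\qquad c_k=\mathbf 1_{k\in J}-\frac{m_k}{m}.\tag{3}$$
Here $|c_k|\le1$ and $\sum_{k\in J}c_k\le2|F|/m\le2$, so $\sum_k|c_k|\le3$. We now bound the three terms of $L$.

*The term $Q_U(b)$.* By convexity, the last term of (3) is at most $3\sum_k|c_k|\,q(\bar y_k)$. Since $3c_k-1\le2c_k$,
$$\mathbb E'q(w)\le\sum_{k\in J}(1+2c_k)q_k+3\sum_{k\notin J}q_k .$$
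Taking $q=Q_U$ and using (2), we obtain
$$\langle Q_U(w)\rangle\le(1+1/m)\big(3d+4-2|J|\big).\tag{4}$$

*The term $|b|^2$.* Take $q=|\cdot|^2$, so that $q_k\le1+1/m$. The partners $P_ku$ are distinct, so $|\bar y_k|^2\le1/m_k+1/m\le2/m_k$ when $m_k\ge1$. Expand the last term of (3).

- The diagonal terms with $k\in J$ are absorbed by the terms $-q(\bar y_k)$.
- A diagonal term with $k\notin J$ is at most $2/m$.
- For $k\ne l$ we have $m_k+m_l\ge2m-2|F|\ge2r$, so $|\bar y_k||\bar y_l|\le2/\sqrt r$. The cross terms therefore total at most $18/\sqrt r$.

Hence
$$\langle|w|^2\rangle\le(1+1/m)|J|+O(r^{-1/2}).\tag{5}$$

*The term $|a|$.* We have $t|g|^2a=z^TAz-2e_v^TAz$, where $z^TAz$ and $e_v^TAz$ are nonnegative. Since $z-\mathbf 1/N\in V_U$ and $\|T_U\|<1$, we have $z^TAz\le d/N+t/m$.

For $k\in J$, the resampled partner of $v$ lies in $U$ with probability equal to the fraction of $U_k$ matched inside $U$. All of $U\setminus U_k$ is matched inside $U$, so this is at most the corresponding fraction of $U$, namely $m\,z^TP_kz$. Therefore $\mathbb E'[e_v^TAz]\le z^TAz+1/m$, and
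$$\langle|a|\rangle=O(1/r+d/N).\tag{6}$$

Combining (4), (5) and (6) with $b=w/(t|g|)$ gives
$$\langle L\rangle\le\frac{3d+4}{(3\sqrt d-1)^2}+O(r^{-1/2}+d/N).$$
The fraction decreases in $d$ and equals $31/64$ at $d=9$. Choosing $r$ large, and then $p$ large, makes $\langle L\rangle\le\frac12$. □

*Proof (Lemma 4).* Let $U=[N]\setminus[p]$ and $Z=\mathbb EW_U$. Applying (1) $p$ times with $F=\emptyset$ gives $Z\ge2^{-p}$.

Call an outcome *bad* if some $j\in[p]$ has two edges $ju,ju'$ into $U$. Fix such a pair $F$ of edges, necessarily of different colors. Conjugating one color by a transposition of $U$ preserves $W_U$, so in bounding $\mathbb E[\chi_FW_U]$ we may assume $u\ne u'$. Then
$$\mathbb E[\chi_FW_U]\le\mathbb E[\chi_FW_{U+j}]\le\frac2p\,\mathbb E[\chi_{\{ju'\}}W_{U+j-u}]\le\frac4{p^2}\,\mathbb EW_{U+j-u-u'}\le\frac{4Z}{p^2}.$$
The outer steps use the monotonicity in Lemma 5 and the fact that the expected weight depends only on the size of the merged set. Each middle step releases one node by (1), at the cost of a factor 2. It then gains a factor $1/p$, because the released node is one of at least $p$ interchangeable candidates, outside the merged set, for the partner of $j$.

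There are at most $p(2rd)^2$ choices of $F$. So bad outcomes contribute at most $16r^2d^2Z/p\le Z/2$ to $Z$ when $p$ is large. Since $W_U\le1$, with probability at least $2^{-p-1}$ the outcome is not bad and $\|T_U\|<1$.

Now delete $U$ and, in each color, pair up uniformly at random the nodes that lost their partners. By symmetry, this produces $d$ independent uniform perfect matchings of $[p]$. Let $A'$ be their sum. On the event above, the new edges form a single matching, whose adjacency matrix has norm at most 1. Any unit vector $x\perp\mathbf 1$ in $\mathbb R^p$, extended by zeros, lies in $V_U$. Hence
$$|x^TA'x|\le|x^TAx|+1<t+1=3\sqrt d .\qquad\square$$
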